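# Treatment-by-Image Principal Components and the Regret of Functional Individualized Treatment Regimes

Claude

*Autonomous unpublished manuscript*

*Abstract:* An imaging-based treatment regime can be estimated by expanding the main effect in the principal components of the image $Z$, and the interaction in those of $AZ$, where $A\in\{0,1\}$ is the treatment. We ask what the second basis changes in a randomized trial. The answer depends on one number, the roughness $\theta<1$ of the mean image. For regular spectra the two bases merge at high order if $\theta\le0$. Otherwise the second is the first shifted by the fraction $\theta$ of an index, and the smallest canonical correlation between the two sets of scores tends to $\max(\cos\pi\theta,0)$. For Gaussian images we obtain matching upper and lower regret bounds without eigengap conditions. Even with the best truncation levels, smoothness of the treatment effect beyond order $2+|\theta|$ is generically wasted. With comparable levels and $\theta>0$, the prognostic effect can dictate the rate. A single basis has neither defect, but it is polynomially worse when the treatment effect is aligned with a rough mean image.

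## 1. Introduction

An individualized treatment regime (ITR) assigns treatment according to what is known about a patient. When this information includes a medical image, it must be reduced to a few features before a regression can be fitted. Functional principal components (FPCs) are the usual choice. ITRs based on curves have been developed by McKeague and Qian (2014), Ciarleglio et al. (2015) and Laber and Staicu (2018), among others.

For images, Li and Kosorok (2023) proposed a Q-learning method that runs two principal component analyses. The FPCs of the image $Z$ represent the prognostic effect, and the FPCs of the product $AZ$ represent the treatment effect. They prove consistency when both truncation levels grow slowly. Li, Hoch and Kosorok (2025) develop inference for a fixed number of components and use the same pair of bases in their application. In the simulations of the first paper the images have mean zero, and the two bases agree. Real images, such as PET scans, have a nonzero mean that carries the shared anatomy.

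In this work we ask how the basis of $AZ$ differs from that of $Z$ under randomization, and whether the difference helps or harms the estimated regime. The two covariance operators differ only by a scalar factor and a term of rank one, so one might expect the difference to be confined to a few leading components. We show that it persists at every order once the mean image is as rough as a typical fluctuation around it, and we find its exact limit. We then determine its effect on the regret. The lower bounds hold simultaneously over the truncation levels, so they apply to data-driven choices of these levels too.

Several lines of earlier work are related. Principal component regression is known not to saturate, that is, it can exploit any degree of smoothness (Dicker, Foster and Hsu, 2017). For Gaussian designs it dominates every monotone spectral filter (Kim et al., 2026). These results concern a single covariance operator. Fan, Guo and Shi (2025) allow different training and test operators, but their result for unweighted methods measures smoothness in the basis used for fitting. Whether smoothness survives the change of basis is the issue here. Qian and Murphy (2011) noted that a poor main-effect model is harmless when the interaction features are centered given the covariates. We measure how much of this protection is lost with two bases.

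The rank-one term is the one that separates centered from uncentered PCA, for which interlacing and finite-dimensional comparisons are known (Cadima and Jolliffe, 2009; Honeine, 2014; Kim and You, 2023). We start from the classical secular equation (Golub, 1973). The overlap pattern in Theorem 1 is familiar from Anderson's (1967) work on Fermi gases, and Pushnitski (2007) relates phase shifts to differences of spectral projections for continuous spectra. To our knowledge, the identification of the shift with the roughness of the mean, the limiting canonical correlation, and the regret rates are new.

Section 2 introduces the bases and Section 3 the estimators. Section 4 states the results, Section 5 gives an example, and Section 6 discusses their scope. Complete proofs are in the supplemental materials.

## 2. Two bases for imaging features

Let $\mathcal H=L_2(\mathcal V,\mu)$ be separable and infinite-dimensional. We observe $n$ independent copies of $(Z,A,Y)$, where

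$$Y=\alpha_1+\langle\beta_1,Z\rangle+A\tau(Z)+\varepsilon,\qquad \tau(z)=\alpha_2+\langle\beta_2,z\rangle, \tag{2.1}$$

and $\beta_1,\beta_2\in\mathcal H$. Constants in $\lesssim$ and $\asymp$ may depend on the law of $(Z,A,Y)$. Our assumptions are as follows.

- **(A1)** (*Randomized trial*) $Z\sim N(m,\Sigma)$, $A\sim\mathrm{Bernoulli}(p)$ and $\varepsilon\sim N(0,\sigma^2)$ are independent, with $0<p<1$ and $\sigma>0$. Put $q=1-p$.
- **(A2)** (*Eigenvalues*) The eigenfunctions $\phi_k$ of $\Sigma$ form an orthonormal basis of $\mathcal H$, and the ordered eigenvalues satisfy $\lambda_k\asymp k^{-a}$ for some $a>1$.
- **(A3)** (*Mean image*) With $m_j=\langle m,\phi_j\rangle$, there is $\theta<1$ such that $\sum_{\lambda_j\le t}m_j^2\asymp t^{1-\theta}$ for $0<t\le1$.

Exact constants need one more assumption, which the regret rates do not use.

- **(A4)** (*Regular spectrum*) All $m_k$ and all gaps $\Delta_k=\lambda_{k-1}-\lambda_k$ are positive, where $\lambda_0=2\lambda_1$. For some $c_1,c_2>0$,
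$$\Delta_k=c_1k^{-a-1}\{1+O(1/k)\},\qquad m_k^2=c_2\lambda_k^{-\theta}\Delta_k\{1+O(1/k)\}.$$

**Remark 1.** Larger $\theta$ means a rougher mean image. Under (A3), $\theta<0$ exactly when $\sum_jm_j^2/\lambda_j<\infty$. If the mean is as regular as the fluctuations, in the sense that $m_j^2\asymp\lambda_j$, then $\theta=1/a>0$. Assumption (A4) holds when $\lambda_k$ and $m_k$ are exact power laws.

Under (A1),

$$\operatorname{Cov}(AZ)=p\,\Gamma,\qquad \Gamma=\Sigma+q\,m\otimes m.$$

Let $(\nu_k,\psi_k)$ be the ordered eigenpairs of $\Gamma$. Interlacing gives $\nu_k\asymp k^{-a}$, and the eigenvalue equation gives

$$(\nu_k-\lambda_j)\langle\phi_j,\psi_k\rangle=q\,m_j\langle m,\psi_k\rangle. \tag{2.2}$$

Write $\Phi_K=\operatorname{span}(\phi_1,\dots,\phi_K)$ and $\Psi_K=\operatorname{span}(\psi_1,\dots,\psi_K)$. For an operator $T\succeq0$, put $\langle b,b'\rangle_T=\langle b,Tb'\rangle$ and $\|b\|_T^2=\langle b,b\rangle_T$. Let $d$ denote distance in the prediction norm $\|\cdot\|_\Sigma$. The largest principal angle $\omega_K$ between the two spaces is given by

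$$\sin\omega_K=\max\{d(b,\Psi_K): b\in\Phi_K,\ \|b\|_\Sigma=1\}.$$

Thus $\cos\omega_K$ is the smallest canonical correlation between $(\langle\phi_k,Z\rangle)_{k\le K}$ and $(\langle\psi_k,Z\rangle)_{k\le K}$.

## 3. Estimated regimes and their regret

Let $\widehat\Sigma$ and $p\widehat\Gamma$ be the sample covariance operators of the $Z_i$ and the $A_iZ_i$. Denote their leading $K$-dimensional eigenspaces by $\widehat\Phi_K$ and $\widehat\Psi_K$.

The *two-basis estimator* fits (2.1) by least squares over $\alpha_1,\alpha_2\in\mathbb R$, $\beta_1\in\widehat\Phi_{K_1}$ and $\beta_2\in\widehat\Psi_{K_2}$. This is the estimator of Li and Kosorok (2023) for fully observed images, without spline projection or further scalar covariates. The *one-basis estimator* uses $\widehat\Phi_{K_2}$ in place of $\widehat\Psi_{K_2}$.

The estimated regime treats when $\widehat\tau(Z)>0$. Its regret, the value lost relative to the optimal regime, is

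$$\mathrm E\Big[\,|\tau(Z)|\;\big|1\{\widehat\tau(Z)>0\}-1\{\tau(Z)>0\}\big|\ \Big|\ \text{data}\Big]$$

for a new image $Z$. We write $\mathcal R(K_1,K_2)$ for the two-basis regret and $\mathcal R^\circ(K_1,K_2)$ for the one-basis regret. Minima are taken over $1\le K_1,K_2\le c_0n$, with a small constant $c_0>0$ fixed in Lemma C.1. The symbols $\lesssim_P$ and $\asymp_P$ mean that the relation holds, with fixed constants, on events of probability tending to one.

We say that $\beta$ has *smoothness* $\gamma>1$ if $\sum_{\lambda_j\le t}\langle\beta,\phi_j\rangle^2\lesssim t^{\gamma-1}$. Then $d(\beta,\Phi_K)^2\lesssim K^{-a\gamma}$. Balancing this against $K/n$ gives the usual rate

$$r_n(\gamma)=n^{-a\gamma/(a\gamma+1)}.$$

## 4. Theoretical results

### 4.1. Results for the bases

Theorem 1 shows that for $\theta>0$ the $k$th component of $AZ$ behaves like a component of $Z$ with the fractional index $k-\theta$. There are two transitions, at $\theta=0$ and $\theta=1/2$. The limits depend neither on $p$ nor on the size of $m$.

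**Theorem 1.** *Assume (A1)–(A4), and choose signs so that $\langle m,\psi_k\rangle>0$. As $k,K\to\infty$:*

*(i) If $\theta\le0$, then $\|\psi_k-\phi_k\|\to0$ and $\omega_K\to0$.*

*(ii) If $0<\theta<1$, then $(\nu_k-\lambda_k)/\Delta_k\to\theta$ and*

$$\Big\|\psi_k-\frac{\sin\pi\theta}{\pi}\sum_{j\ge1}\frac{\phi_j}{j-k+\theta}\Big\|\to0.$$

*(iii) If $0<\theta<1$, then $\omega_K\to\pi\min(\theta,1/2)$.*

*Sketch Proof of Theorem 1.* Inside a spectral gap, the rescaled secular function converges to a difference of two cotangents. The overlaps across the cutoff $K$ then converge to a generalized Hilbert matrix, whose norm is known. Section A has the full argument.

### 4.2. Results for the estimated regimes

We first keep the levels fixed. With two bases, the prognostic effect enters the limiting regime despite randomization.

**Theorem 2.** *Assume (A1)–(A4) and fix $K_1,K_2$. The two-basis estimate $\widehat\tau$ converges almost surely to $\tau^*(z)=\tau(m)+\langle\beta_2^*,z-m\rangle$ for some $\beta_2^*\in\Psi_{K_2}$.*

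*(i) For each $\beta_2$, the map $\beta_1\mapsto\beta_2^*$ is onto $\Psi_{K_2}$. In particular, if $\tau(m)=0$ and $\beta_2\in\Psi_{K_2}$, some $\beta_1$ gives $\tau^*=-\tau$.*

*(ii) If $p=1/2$, $K_1=K_2=K$ and $\tau\equiv0$, then*

$$\sup_{\beta_1\notin\Phi_K}\frac{\|\beta_2^*\|_\Sigma}{d(\beta_1,\Phi_K)}=\frac{2\sin\omega_K}{1+\sin^2\omega_K}.$$

*(iii) For the one-basis estimator with $K_1\ge K_2$, the limiting slope is the projection of $\beta_2$ on $\Phi_{K_2}$, whatever $\beta_1$ is.*

The ratio in (ii) compares the standard deviation of the spurious treatment effect with that of the omitted prognostic signal. By Theorem 1, it tends to $0$ when $\theta\le0$ and to $1$ when $\theta\ge1/2$.

Next let the levels grow. If $\beta$ has smoothness $\gamma>2+|\theta|$, the series

$$\kappa(\beta)=\sum_j m_j\langle\beta,\phi_j\rangle/\lambda_j$$

converges absolutely (Lemma B.2). The condition $\kappa(\beta)\ne0$ excludes a single hyperplane.

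**Theorem 3.** *Assume (A1)–(A3). Let $\beta_1\in\mathcal H$ be arbitrary and $\beta_2\ne0$.*

*(i) If $\beta_2$ has smoothness $\gamma$, then $\mathcal R^\circ(K,K)\lesssim_Pr_n(\gamma)$ for $K=\lceil n^{1/(a\gamma+1)}\rceil$. If $\gamma<2+|\theta|$, then also $\min\mathcal R\lesssim_Pr_n(\gamma)$.*

*(ii) If $\beta_2$ has smoothness $\gamma>2+|\theta|$ and $\kappa(\beta_2)\ne0$, then*

$$\min_{K_1,K_2}\mathcal R(K_1,K_2)\asymp_P\begin{cases}r_n(2+|\theta|),&\theta\ne0,\\ r_n(2)\,(\log n)^{-2/(2a+1)},&\theta=0.\end{cases}$$

*(iii) If $\theta>0$ and $\beta_2=m$, then $\min\mathcal R\asymp_Pr_n(2+\theta)$, whereas $\min\mathcal R^\circ\asymp_Pr_n(2-\theta)$.*

The loss in (ii) is not monotone in the roughness of the mean. It is greatest at $\theta=0$.

The two-basis upper bounds in Theorem 3 use $K_1\gg K_2$. A common threshold for the percentage of variance explained gives comparable population levels instead, since both eigenvalue sequences have tail sums of order $K^{1-a}$. Comparable levels can be polynomially worse.

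**Theorem 4.** *Assume (A1)–(A3) with $0<\theta<1$, and let $\beta_2$ be as in Theorem 3(ii). Fix $L\ge1$ and $1<\gamma_1<2+\theta$. The prognostic map $\beta_1=\Sigma^{(\gamma_1+\theta-2)/2}m$ has smoothness $\gamma_1$, and for this map*

$$\min_{1/L\le K_1/K_2\le L}\mathcal R(K_1,K_2)\asymp_Pr_n(\gamma_1).$$

*Sketch Proof of Theorems 2–4.* Theorem 2 follows from the population normal equations. For Theorem 3, the high-order $\psi$-coefficients of a smooth $\beta$ are asymptotically those of $-q\kappa(\beta)m$. This gives the exact order of $d(\beta,\Psi_K)$, which we transfer to the sample eigenspaces. For Theorem 4, we test the sample normal equations against a direction nearly orthogonal to $\beta_2$ but correlated with the omitted part of $\beta_1$. Sections A–C contain the proofs.

## 5. An example

Let $Z$ be standard Brownian motion on $[0,1]$ plus the constant mean $m\equiv1$. Then $\lambda_k=\{(k-1/2)\pi\}^{-2}$ and $m_k^2=2\lambda_k$, so (A2)–(A4) hold with $a=2$ and $\theta=1/2$. The smallest canonical correlation between the two sets of scores tends to zero. With $\beta_1\equiv1$, Theorems 3 and 4 give the following orders for the best attainable regret.

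| Treatment map | Levels allowed | Two bases | One basis |
|---|---|---|---|
| $\beta_2=\phi_1$ | any | $n^{-5/6}$ | $O(n^{-1+\epsilon})$ for all $\epsilon>0$ |
| $\beta_2=\phi_1$ | comparable | $n^{-3/4}$ | $O(n^{-1+\epsilon})$ for all $\epsilon>0$ |
| $\beta_2\equiv1$ | any | $n^{-5/6}$ | $n^{-3/4}$ |

## 6. Discussion

The basis of $AZ$ depends on the origin of the intensity scale, and this dependence changes rates of convergence. The results are compatible with the consistency theorem of Li and Kosorok (2023). They support using the basis of $Z$ for both terms in a randomized trial, unless the treatment map is expected to resemble the mean image. If the second basis is used, the main effect should receive many more components than the interaction.

We have assumed Gaussian, fully observed images and randomized treatment. Confounded assignment, additional covariates, coarse spline spaces and the boundary case $\gamma=2+|\theta|$ are not covered.

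# Supplemental Materials

## A. Proofs for the population bases

**Proof of Theorem 1.** The $\lambda_j$ are distinct and the $m_j$ are nonzero. Hence the $\nu_k$ are the zeros of

$$D(x)=1+q\sum_j\frac{m_j^2}{\lambda_j-x}.$$

This function increases from $-\infty$ to $\infty$ on each gap, so $\nu_k=\lambda_k+u_k\Delta_k$ with $0<u_k<1$ for $k\ge2$.

*Step 1: eigenvalues.* Fix $u\in(0,1)$ and let $x=\lambda_k+u\Delta_k$. For $|l|\le k/2$, summing gaps gives $x-\lambda_{k+l}=(l+u)\Delta_k\{1+O((1+|l|)/k)\}$, where the last factor is bounded away from zero. Therefore

$$\frac{\lambda_k^\theta}{c_2}\,\frac{m_{k+l}^2}{\lambda_{k+l}-x}=-\frac1{l+u}+O(1/k).$$

The terms with $|l|\le\epsilon k$ sum to $-\pi\cot\pi u+O(\epsilon)+o(1)$.

Suppose $0<\theta<1$. The remaining terms form a Riemann sum in $y=\lambda_j/\lambda_k$. By dominated convergence it tends to the integral of $y^{-\theta}/(y-1)$ over $(0,\infty)\setminus[(1+\epsilon)^{-a},(1-\epsilon)^{-a}]$. As $\epsilon\to0$, this tends to the principal value $\pi\cot\pi\theta$. Thus

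$$\lambda_k^\theta D(\lambda_k+u\Delta_k)\to qc_2\pi(\cot\pi\theta-\cot\pi u),$$

and monotonicity gives $u_k\to\theta$.

Suppose $\theta\le0$. Repeat the computation at $u=0$, omitting $j=k$. After multiplication by $\lambda_k^\theta$, the terms with $j\ge k/2$ sum to $O(1)$, while the sum of those with $j<k/2$ tends to $+\infty$. The sum over $j\ne k$ only increases when $\lambda_k$ is replaced by $\nu_k$. The equation

$$\frac{qm_k^2}{u_k\Delta_k}=1+q\sum_{j\ne k}\frac{m_j^2}{\lambda_j-\nu_k}$$

therefore gives

$$u_k\to0,\qquad u_k\lesssim\lambda_k^{-\theta}. \tag{A.1}$$

*Step 2: eigenfunctions.* By (2.2), $U_{jk}:=\langle\phi_j,\psi_k\rangle=z_kv_{jk}$, where

$$z_k=\frac{q\langle m,\psi_k\rangle m_k}{\Delta_k}>0,\qquad v_{jk}=\frac{m_j\Delta_k}{m_k(\nu_k-\lambda_j)}.$$

Since $a\sinh h\le\sinh ah$ for $h\ge0$, we have $a(xy)^{-(a+1)/2}|x-y|\le|x^{-a}-y^{-a}|$ for $x,y>0$. Summing gaps shows that $|\nu_k-\lambda_j|$ equals $(c_1/a)|(k-u_k)^{-a}-j^{-a}|$ up to a factor $1+O(1/\min(j,k))$ that is bounded away from zero. Consequently

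$$|v_{jk}|\le\Big\{1+\frac C{\min(j,k)}\Big\}\frac{(\lambda_k/\lambda_j)^{\theta/2}}{|j-k+u_k|}. \tag{A.2}$$

If $\theta\le0$, then $U_{kk}\le1$ gives $z_k\le u_k$. By (A.1) and (A.2), for large $k$,

$$|U_{jk}|\lesssim\sqrt{u_k}/|j-k|\qquad(j\ne k). \tag{A.3}$$

As $U_{kk}>0$, it follows that $\|\psi_k-\phi_k\|\to0$.

If $0<\theta<1$, then $v_{k+l,k}\to1/(l+\theta)$ for each $l$, and $|v_{k+l,k}|\lesssim1/(1+|l|)$ for $|l|\le k/2$. Moreover,

$$\sum_{|j-k|>k/2}v_{jk}^2\lesssim\frac{\Delta_k^2}{m_k^2}\sum_j\frac{m_j^2}{(\lambda_j+\lambda_k)^2}\lesssim\frac{\Delta_k^2}{m_k^2}\lambda_k^{-1-\theta}\lesssim\frac1k.$$

The convergence therefore holds in $\ell_2$. Since $\sum_{l\in\mathbb Z}(l+\theta)^{-2}=\pi^2/\sin^2\pi\theta$, normalization forces $z_k\to\pi^{-1}\sin\pi\theta$. This proves (ii).

*Step 3: upper bound on the angle.* Since $\Sigma\preceq\Gamma$, we have $d(b,\Psi_K)^2\le\sum_{k>K}\nu_k\langle b,\psi_k\rangle^2$. Hence $\sin\omega_K$ is at most the operator norm of the matrix

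$$N_{jk}=\sqrt{\nu_k/\lambda_j}\;U_{jk},\qquad j\le K<k.$$

We use a classical result (Schur, 1911; Rosenblum, 1958): the matrix $H_\alpha=\{(r+s+\alpha)^{-1}\}_{r,s\ge0}$ has norm $\pi$ on $\ell_2$ if $\alpha\ge1/2$, and norm $\pi/\sin\pi\alpha$ if $0<\alpha\le1/2$.

For $\theta\le0$, (A.3) now gives $\sin\omega_K\lesssim\sup_{k>K}\sqrt{u_k}\to0$, completing (i).

For $\theta>0$, note that $(1+C/j)\sqrt{\nu_k/\lambda_j}\le1+o(1)$ uniformly in $j\le K<k$. So (A.2) gives, uniformly,

$$|N_{jk}|\le\{1+o(1)\}\frac{\sin\pi\theta}{\pi(k-j-\theta)}.$$

Putting $r=K-j$ and $s=k-K-1$, we obtain

$$\limsup_K\sin\omega_K\le\frac{\sin\pi\theta}\pi\|H_{1-\theta}\|=\sin\{\pi\min(\theta,1/2)\}.$$

*Step 4: lower bound on the angle.* Take finitely supported unit vectors $x,y\in\ell_2$ with $\sum_sy_s=0$. Define

$$b=\sum_r\frac{x_r\phi_{K-r}}{\sqrt{\lambda_{K-r}}},\qquad h=\frac{\langle m,\psi_K\rangle}{\sqrt{\nu_K}}\sum_s\frac{y_s\psi_{K+1+s}}{\langle m,\psi_{K+1+s}\rangle}.$$

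Then $\langle m,h\rangle=0$, so $\Sigma h=\Gamma h$ and $h$ is $\Sigma$-orthogonal to $\Psi_K$. By Step 2, ratios of consecutive $\langle m,\psi_k\rangle$ tend to one. Thus $\|b\|_\Sigma=1$, $\|h\|_\Sigma\to1$, and

$$|\langle b,h\rangle_\Sigma|\to\frac{\sin\pi\theta}\pi|x^\top H_{1-\theta}y|.$$

We have $\sin\omega_K\ge|\langle b,h\rangle_\Sigma|/\|h\|_\Sigma$. Finitely supported sequences with zero sum are dense in $\ell_2$, so taking the supremum over $x,y$ proves (iii). ∎

**Proof of Theorem 2.** The sample moments converge almost surely in norm, the eigenvalues are simple, and the population design matrix is nonsingular. The fit therefore converges to the population least squares fit. Its intercepts match the two arm means. Its slopes minimize

$$\|\beta_1-b_1+p(\beta_2-b_2)\|_\Sigma^2+pq\|\beta_2-b_2\|_\Sigma^2.$$

Let $Q$ be the projection on $\Phi_{K_1}^\perp$, and $\Pi$ the $\Sigma$-orthogonal projection on $\Psi_{K_2}$. Eliminating $b_1$ gives

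$$(q+p\Pi Q)\beta_2^*=\Pi Q\beta_1+\Pi(q+pQ)\beta_2. \tag{A.4}$$

The operator on the left is positive definite on $\Psi_{K_2}$ for $\langle\cdot,\cdot\rangle_\Sigma$.

For (i), it suffices that $\Pi Q$ is onto, that is, that no nonzero $b\in\Psi_{K_2}$ has $Qb=0$. By (2.2), $\langle b,\phi_j\rangle=m_jR(\lambda_j)$ for a nonzero rational function $R$. Such a function cannot vanish at all $\lambda_j$ with $j>K_1$.

For (ii), the eigenvalues of $\Pi Q$ on $\Psi_K$ are the squared sines $s_i^2$ of the principal angles. The map $Q\beta_1\mapsto\beta_2^*$ therefore has singular values $s_i/(q+ps_i^2)$. For $p=1/2$ this expression increases on $[0,1]$.

For (iii), replace $\Psi_{K_2}$ by $\Phi_{K_2}$. Then $\Pi Q=0$ in (A.4). ∎

## B. Approximation in the basis of $AZ$

From now on only (A1)–(A3) are assumed, and $t$ ranges over a bounded interval $(0,t_0]$. Let $E_t$ and $F_t$ be the spectral projections of $\Gamma$ and $\Sigma$ on $[0,t]$. Put

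$$G(t)=1+q\langle m,(\Sigma+t)^{-1}m\rangle,\qquad w(t)=t^{1-\theta}/G(t)^2.$$

By (A3), for a small fixed $\eta_0$, each band $\eta_0s<\lambda_j\le s$ has $\sum m_j^2\asymp s^{1-\theta}$. Summing over bands gives

$$G(t)\asymp1+q\sum_{\lambda_j>2t}\frac{m_j^2}{\lambda_j}\asymp\begin{cases}t^{-\theta},&\theta>0,\\ 1+|\log t|,&\theta=0,\\ 1,&\theta<0.\end{cases} \tag{B.1}$$

Hence $w(t)\asymp t^{1+|\theta|}$ for $\theta\ne0$, and $w(t)\asymp t/(1+|\log t|)^2$ for $\theta=0$. Both $\eta G(\eta t)/G(t)$ and $w(\eta t)/w(t)$ tend to zero with $\eta$, uniformly in $t$.

The first lemma shows that leading directions of $\Gamma$ cannot have very small $\Sigma$-norm.

**Lemma B.1.** *Let $S\succeq0$ be compact, $T=S+v\otimes v$, and $g(x)=1+\langle v,(S+x)^{-1}v\rangle$. Let $\Pi$ be the spectral projection of $T$ on $[t,\infty)$. Then*

$$\|T^{-1}\Pi v\|^2\le\frac4{tg(t)}. \tag{B.2}$$

*If $0<s\le t$ and $sg(s)\le tg(t)/18$, then $\|b\|_S^2\ge s\|b\|^2$ on the range of $\Pi$.*

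*Proof.* We have $(T+t)^{-1}v=(S+t)^{-1}v/g(t)$ and $\|(S+t)^{-1}v\|^2\le g(t)/t$. These give (B.2). For $b=\Pi b$ and $u=T^{-1}b$,

$$\|b\|^2=\langle b,u\rangle_S+\langle v,u\rangle\langle v,b\rangle\le\frac{\|b\|_S\|b\|}{\sqrt t}+\frac{2\|b\|}{\sqrt{tg(t)}}\sqrt{g(s)}\,\|b\|_{S+s}.$$

Thus $t\|b\|^2\le9\{g(s)/g(t)\}\|b\|_{S+s}^2\le\{t/(2s)\}\|b\|^2_{S+s}$. Rearranging proves the claim. ∎

Taking $s=\eta t$ with $\eta$ small yields

$$\|b\|_\Sigma^2\gtrsim t\|b\|^2\quad\text{on }\operatorname{span}\{\psi_k:\nu_k\ge t\}. \tag{B.3}$$

The next lemma identifies the high-order coefficients of a smooth map.

**Lemma B.2.** *Let $\beta$ have smoothness $\gamma$.*

*(i) $\|E_tm\|^2\asymp w(t)$.*

*(ii) If $\gamma<2+|\theta|$, then $\|E_t\beta\|^2\lesssim t^{\gamma-1}$.*

*(iii) If $\gamma>2+|\theta|$, then $\kappa(\beta)$ converges absolutely and $\|E_t\beta+q\kappa(\beta)E_tm\|^2=o\{w(t)\}$ as $t\to0$.*

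*Proof.* Apply $E_t$ to $\Gamma\phi_j=\lambda_j\phi_j+qm_jm$. For $\lambda_j>2t$ this gives $E_t\phi_j=-qm_j(\lambda_j-\Gamma)^{-1}E_tm$. So, for any $\beta\in\mathcal H$,

$$E_t\beta=E_tF_{2t}\beta-q\,h_\beta(\Gamma)E_tm,\qquad h_\beta(x)=\sum_{\lambda_j>2t}\frac{m_j\langle\beta,\phi_j\rangle}{\lambda_j-x},\quad 0\le x\le t. \tag{B.4}$$

With $\beta=m$, (B.1) shows that $1+qh_m\asymp G(t)$ on $[0,t]$. Hence $\|E_tm\|\lesssim\|F_{2t}m\|/G(t)$, which is the upper bound in (i).

For the lower bound let $s\le t/2$. By (2.2),

$$F_sE_tm=\{1-h(\Sigma)\}F_sm,\qquad h(x)=q\sum_{\nu_k>t}\frac{\langle m,\psi_k\rangle^2}{\nu_k-x}.$$

Here $h(-s)\le q\langle m,(\Gamma+s)^{-1}m\rangle=1-1/G(s)$. For $0\le x\le s$, (B.2) gives

$$h(x)-h(-s)\le4sq\sum_{\nu_k>t}\frac{\langle m,\psi_k\rangle^2}{\nu_k^2}\le\frac{16s}{tG(t)}.$$

Choose $s=\eta t$ with $\eta$ so small that $sG(s)\le tG(t)/32$. Then $1-h\ge1/\{2G(s)\}$ on $[0,s]$. So $\|E_tm\|\ge\|F_sm\|/\{2G(s)\}$, proving (i).

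By Cauchy–Schwarz, the band $s/2<\lambda_j\le s$ contributes at most

$$Cs^{(\gamma-2-\theta)/2}\lesssim s^{(\gamma-2-|\theta|)/2}$$

to $\sum_j|m_j\langle\beta,\phi_j\rangle|/\lambda_j$. In case (ii), summing over dyadic bands gives $|h_\beta|\lesssim t^{(\gamma-2-|\theta|)/2}$, and (B.4) with (i) gives the claim. In case (iii) the series converges, so $h_\beta\to\kappa(\beta)$ uniformly on $[0,t]$ by dominated convergence. Also $\|F_{2t}\beta\|^2=o\{w(t)\}$, and (B.4) again applies. ∎

**Lemma B.3.** *For every $\beta$, $d(\beta,\Psi_K)^2\le\nu_K\|E_{\nu_K}\beta\|^2$. If $\|E_t\beta\|^2\asymp w(t)$, then $d(\beta,\Psi_K)^2\asymp K^{-a}w(K^{-a})$.*

*Proof.* The upper bounds follow from $\Sigma\preceq\Gamma$. Let $b\in\Psi_K$, $t=\nu_K/2$ and $0<\eta<1$. The vector $\beta-b-E_{\eta t}\beta$ satisfies (B.3) at level $\eta t$, and its norm is at least $\|E_t\beta\|-\|E_{\eta t}\beta\|$. Also $\|E_{\eta t}\beta\|_\Sigma\le\sqrt{\eta t}\,\|E_{\eta t}\beta\|$. Therefore

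$$\|\beta-b\|_\Sigma\ge\sqrt{\eta t}\,\big\{c\|E_t\beta\|-(1+c)\|E_{\eta t}\beta\|\big\},$$

with $c>0$ independent of $\eta$. A small fixed $\eta$ gives the lower bound. ∎

## C. Proofs of the regret rates

Let $P$ and $\mathbb P_n$ denote population and sample averages. Let $\mathcal F$ be the space of functions

$$f=x_1+\langle b_1,Z-m\rangle+A\{x_2+\langle b_2,Z-m\rangle\}.$$

On this space, $Pf^2\asymp x_1^2+x_2^2+\|b_1\|_\Sigma^2+\|b_2\|_\Sigma^2$. Put $\|f\|_{(t)}^2=Pf^2+t(\|b_1\|^2+\|b_2\|^2)$. Let $f_0$ be the regression function and $\mathcal M\subset\mathcal F$ the random subspace over which the fit is computed. The three lemmas below apply to both estimators.

**Lemma C.1.** *There are $C,c_0>0$ such that, with $\delta_k=C\sqrt{k/n}$, the following hold with probability tending to one. They hold for all $\log n\le k\le c_0n$ with $t=k^{-a}$, all $K,K_1,K_2\le c_0n$, and $T\in\{\Sigma,\Gamma\}$.*

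*(i) $|(\mathbb P_n-P)fg|\le\delta_k\|f\|_{(t)}\|g\|_{(t)}$ for $f,g\in\mathcal F$.*

*(ii) $\pm(\widehat T-T)\preceq\delta_k(T+t)$, and $\|t(\widehat T+t)^{-1}-t(T+t)^{-1}\|\le2\delta_k$.*

*(iii) The $K$th eigenvalue of $\widehat T$ is of order $K^{-a}$. We have $\|b\|_\Sigma^2\gtrsim K^{-a}\|b\|^2$ on the leading $K$-dimensional eigenspace of $\widehat T$, and $\|b\|_\Sigma^2\lesssim K^{-a}\|b\|^2$ on its orthogonal complement. The same holds for $T$.*

*(iv) $\mathbb P_nf^2\asymp Pf^2$ on $\mathcal M$, and $\mathbb P_nf^2\lesssim\|f\|^2_{(n^{-a})}$ on $\mathcal F$.*

*Proof.* We use Theorem 9 of Koltchinskii and Lounici (2017). Let $W$ be a centered random element of a separable Hilbert space with trace-class covariance $V$. Suppose its linear functionals have sub-Gaussian norm at most a fixed multiple of their $L_2$ norm. Put $r=\operatorname{tr}V/\|V\|$. Then for $x\ge1$, with probability at least $1-e^{-x}$,

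$$\|\mathbb P_nW\otimes W-V\|\lesssim\|V\|\big\{\sqrt{(r+x)/n}+(r+x)/n\big\}.$$

Apply this in $(\mathcal F,\|\cdot\|_{(t)})$ to the representer of evaluation at $(Z,A)$, multiplied by an independent random sign. The sub-Gaussian condition holds because $f$ is Gaussian given $A$. Here $\|V\|=1$ and $\operatorname{tr}V\lesssim1+\sum_j\lambda_j/(\lambda_j+t)\lesssim k$. Taking $x=k$ and a union bound proves (i) for all $\log n\le k\le n$.

Let $\widehat S$ be the sample covariance of the treated images multiplied by $\mathbb P_nA/p$. Then $\widehat\Gamma=\widehat S+\widehat v\otimes\widehat v$ for some $\widehat v$. Apply (i), with $g=f$, to

$$x+\langle b,Z\rangle,\qquad x+A\langle b,Z\rangle,\qquad A(x+\langle b,Z\rangle),$$

and minimize over $x$. After enlarging $C$, this gives the first part of (ii) for the pairs $(\Sigma,\widehat\Sigma)$, $(\Gamma,\widehat\Gamma)$ and $(\Sigma,\widehat S)$ whenever $\delta_k\le1/2$. Inverting gives the second part.

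Fix $N\asymp n$ with $\delta_N\le1/2$, and put $\epsilon=N^{-a}$. For each of the three pairs,

$$\tfrac12(T+s)\preceq\widehat T+s\preceq\tfrac32(T+s)\qquad(s\ge\epsilon). \tag{C.1}$$

For small $c_0$, (C.1), (B.3) and $\Sigma\preceq\Gamma$ give all of (iii) except the lower bound on $\widehat\Psi_K$.

For that bound, the function $g$ of Lemma B.1 for $(\widehat S,\widehat\Gamma)$ equals $\sup_b\|b\|^2_{\widehat\Gamma+s}/\|b\|^2_{\widehat S+s}$. By (C.1) it is within a factor 3 of $G(s)$ for $s\ge\epsilon$. Apply Lemma B.1 at the $K$th eigenvalue of $\widehat\Gamma$, with $s=\eta K^{-a}$ for a small fixed $\eta$. We have $s\ge\epsilon$ when $c_0$ is small. On $\widehat\Psi_K$ this gives

$$s\|b\|^2\le\|b\|_{\widehat S}^2\le\tfrac32\|b\|_\Sigma^2+\tfrac12s\|b\|^2,$$

as required.

The constants in (iii) do not change when $c_0$ decreases. We may therefore arrange that $\|f\|_{(\epsilon)}^2\le\frac32Pf^2$ on $\mathcal M$. Then (i) with $k=N$ proves (iv). ∎

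We work on this event from now on. The next lemma compares sample and population eigenspaces without using gaps between consecutive eigenvalues.

**Lemma C.2.** *Let $\Pi_K$ and $\widehat\Pi_K$ project on the leading $K$-dimensional eigenspaces of $T$ and $\widehat T$. The $\Sigma$-best approximation of $\beta$ from either space has norm $\lesssim\|\beta\|$. There is an integer $M$ such that, for $\log n\le k\le c_0n/M$,*

$$\|(I-\widehat\Pi_{Mk})\Pi_k\|+\|(I-\Pi_{Mk})\widehat\Pi_k\|\lesssim\delta_k. \tag{C.2}$$

*For fixed $\beta$,*

$$d(\beta,\widehat\Psi_{Mk})\le d(\beta,\Psi_k)+o(\delta_k),\qquad d(\beta,\Psi_{Mk})\le d(\beta,\widehat\Psi_k)+o(\delta_k), \tag{C.3}$$

*and the same holds with $\Phi$ in place of $\Psi$.*

*Proof.* If $b$ is the best approximation from the range of $\Pi_K$, Lemma C.1(iii) gives

$$K^{-a/2}\|b-\Pi_K\beta\|\lesssim\|b-\Pi_K\beta\|_\Sigma\le2\|(I-\Pi_K)\beta\|_\Sigma\lesssim K^{-a/2}\|\beta\|.$$

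The sample case is identical.

Choose $M$ so that the $Mk$th eigenvalue of either operator is at most half the $k$th eigenvalue of the other. For the two resolvents in Lemma C.1(ii), the relevant parts of the spectra then lie on opposite sides of an interval of constant length. The $\sin\Theta$ theorem of Davis and Kahan (1970) bounds each norm in (C.2) by the norm of the perturbation divided by this length.

Finally, let $b$ be the best approximation from $\Psi_k$. By (C.2) and Lemma C.1(iii), $\|(I-\widehat\Pi_{Mk})b\|_\Sigma\lesssim k^{-a/2}\delta_k=o(\delta_k)$. This proves the first inequality in (C.3), and the others follow in the same way. ∎

Let $\bar f$, $\bar\tau$ and $\bar\beta_\ell$ denote the fit to the noiseless responses $f_0(Z_i,A_i)$. Write $\|\cdot\|_2$ and $\operatorname{dist}$ for the $L_2$ norm and distance under the law of $Z$. Let $e_1,e_2$ be the $\Sigma$-distances of $\beta_1,\beta_2$ from the sample spaces in which they are fitted.

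**Lemma C.3.** *Let $\beta_2\ne0$. With probability tending to one, for all $K_1,K_2\le c_0n$,*

$$\mathcal R\gtrsim e_2^2,\qquad \|\bar\tau-\tau\|_2^2\lesssim P(\bar f-f_0)^2\lesssim e_1^2+e_2^2+n^{-a}. \tag{C.4}$$

*If $K_1\asymp K_2$ and $t=K_2^{-a}$, then $\|\bar f-f_0\|_{(t)}^2\lesssim t$. If $K_2\ge\log^2n$, then*

$$K_2/n+\operatorname{dist}(\bar\tau,\mathbb R\tau)^2\lesssim\mathcal R\lesssim K_2/n+\|\bar\tau-\tau\|_2^2. \tag{C.5}$$

*Proof.* *Step 1: regret.* Given the data, write $\widehat\tau(Z)=x\tau(Z)+h$, where $h$ is Gaussian, possibly constant, and independent of $\tau(Z)$. Let $\varphi$ be the density of $\tau(Z)$. If $x>0$, then

$$\mathcal R=\mathrm E\int_0^{-h/x}v\varphi(v)\,dv\asymp\mathrm E\min(h^2/x^2,1)\asymp\min(\|\widehat\tau/x-\tau\|_2^2,1).$$

If $x\le0$, then for each value of $h$ the rule is wrong on all of $\{\tau>0\}$ or on all of $\{\tau<0\}$. In that case $\mathcal R\asymp1$. Since $|x-1|\lesssim\|\widehat\tau-\tau\|_2$, we conclude that

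$$\operatorname{dist}(\tau,\mathbb R\widehat\tau)^2\lesssim\mathcal R\lesssim\|\widehat\tau-\tau\|_2^2.$$

In particular $\mathcal R\gtrsim e_2^2$. Lemma C.1(iv) gives $\|\widehat\tau\|_2^2\lesssim\mathbb P_nY^2\lesssim_P1$. Hence also $\mathcal R\gtrsim\operatorname{dist}(\widehat\tau,\mathbb R\tau)^2$.

*Step 2: bias.* Let $f_*\in\mathcal M$ have the same $x_1,x_2$ as $f_0$, and the best approximations of $\beta_1,\beta_2$ as slopes. These slopes are bounded by Lemma C.2. Therefore

$$P(\bar f-f_*)^2\lesssim\mathbb P_n(\bar f-f_*)^2\le\mathbb P_n(f_0-f_*)^2\lesssim e_1^2+e_2^2+n^{-a},$$

which proves (C.4). If $K_1\asymp K_2$, the right side is $O(t)$. Lemma C.1(iii) then bounds the slopes of $\bar f-f_*$, giving $\|\bar f-f_0\|_{(t)}^2\lesssim t$.

*Step 3: noise.* Given the design, $\widehat f-\bar f$ is Gaussian on $\mathcal M$, with covariance $\sigma^2I/n$ for the $\mathbb P_n$ inner product. The contrasts $f(\cdot,1)-f(\cdot,0)$, $f\in\mathcal M$, form a space $\mathcal T$ of dimension $K_2+1$. By Lemma C.1(iv), the contrast map is bounded and has the bounded right inverse $g\mapsto Ag$. So all covariance eigenvalues of $\widehat\tau$ on $\mathcal T$ are of order $1/n$.

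A chi-square tail bound gives $\|\widehat\tau-\bar\tau\|_2^2\lesssim K_2/n$ outside an event of probability $e^{-K_2}$. Now project $\widehat\tau$ on a $K_2$-dimensional subspace of $\mathcal T$ orthogonal to $\tau$. The projection has density at most $(Cn)^{K_2/2}$, and a ball of radius $\sqrt{cK_2/n}$ has volume at most $(2\pi ec/n)^{K_2/2}$. For small $c$, it follows that $\operatorname{dist}(\widehat\tau,\mathbb R\tau)^2\ge cK_2/n$ outside an event of probability $e^{-K_2}$. A union bound over at most $n^2$ pairs and the triangle inequality give (C.5). ∎

**Proof of Theorem 3.** Consider first the one-basis estimator with $K_1=K_2=K$, and put $t=K^{-a}$. For $g\in\mathcal T$, the function $(A-p)g$ lies in $\mathcal M$ and has $\|\cdot\|_{(t)}$-norm $\lesssim\|g\|_2$. It is $\mathbb P_n$-orthogonal to $f_0-\bar f$. Lemmas C.1(i) and C.3 therefore give

$$pq\,|Pg(\tau-\bar\tau)|=|P(A-p)g(f_0-\bar f)|\lesssim\delta_K\|g\|_2.$$

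Hence $\|\bar\tau-\tau\|_2\lesssim e_2+\delta_K$. By (C.3) and (C.5), $\mathcal R^\circ(K,K)\lesssim K/n+K^{-a\gamma}$. This is the first claim in (i).

For the other claims, let $k=k_n$ lie between two powers of $n$ with exponents in $(0,1)$. Take $K_1=\lceil n^{1/a}\rceil$ and $K_2=Mk$. Then $e_1^2\lesssim1/n$, and (C.3)–(C.5) give

$$\min\mathcal R\lesssim_Pk/n+d(\beta_2,\Psi_k)^2. \tag{C.6}$$

With Lemmas B.2(ii) and B.3, this completes (i).

Suppose also that $d(\beta_2,\Psi_{Mk})^2\gtrsim k/n$. For $K_2\ge k$, (C.5) gives $\mathcal R\gtrsim k/n$. For $K_2\le k$, (C.4) and (C.3) give $\mathcal R\gtrsim d(\beta_2,\widehat\Psi_k)^2\gtrsim k/n$. Thus

$$k/n\lesssim_P\min\mathcal R. \tag{C.7}$$

In cases (ii) and (iii), Lemmas B.2 and B.3 give $d(\beta_2,\Psi_k)^2\asymp k^{-a}w(k^{-a})$. Choose $k$ so that this is of order $k/n$. This means $k\asymp n^{1/\{a(2+|\theta|)+1\}}$ if $\theta\ne0$, and $k\asymp(n/\log^2n)^{1/(2a+1)}$ if $\theta=0$. Then (C.6) and (C.7) give the stated rates for $\mathcal R$.

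Both bounds also hold for $\mathcal R^\circ$ with $\Phi$ in place of $\Psi$. By (A3), $d(m,\Phi_k)^2\asymp k^{-a(2-\theta)}$, which completes (iii). ∎

**Proof of Theorem 4.** Write $\gamma=\gamma_1$ and $\rho=(\gamma+\theta-2)/2$. Summing over bands shows that $\beta_1=\sum_j\lambda_j^\rho m_j\phi_j$ belongs to $\mathcal H$, with $\|F_t\beta_1\|^2\asymp t^{\gamma-1}$. Let $k=\lceil n^{1/(a\gamma+1)}\rceil$. The upper bound follows from (C.3)–(C.5) and Lemmas B.2 and B.3, with $K_1=K_2=Mk$.

For the lower bound, (C.5) covers $K_2\ge k$. For $K_2<\log^2n$, (C.4), (C.3) and Lemma B.3 bound the regret below by a negative power of $\log n$. It remains to treat $\log^2n\le K_2\le k$. Put

$$t=K_2^{-a},\qquad\delta=\delta_{K_2},\qquad\xi=t^{(1-\theta)/2},\qquad\Xi=\xi\,t^{(\gamma+1)/2}.$$

Then $\delta\lesssim t^{\gamma/2}\to0$. All estimates below are uniform over the remaining levels.

Let $\widehat Q$ project on $\widehat\Phi_{K_1}^\perp$ and $\widehat\Pi$ on $\widehat\Psi_{K_2}$. By Lemmas C.1 and C.2, there is a constant $\Lambda\ge1$ such that the $K_1$th eigenvalue of $\widehat\Sigma$ lies in $[t/\Lambda,\Lambda t]$ and, with $F=F_{\Lambda t}$,

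$$\|\widehat Q(I-F)\|+\|(I-\widehat\Pi)(I-E_{\Lambda t})\|\lesssim\delta. \tag{C.8}$$

*Step 1: a test direction.* By Lemma B.2(i), for a small fixed $\eta$ the vectors $m^{(u)}=(E_u-E_{\eta u})m$ satisfy $\|m^{(u)}\|^2\asymp u^{1+\theta}$. For a large constant $B$, let $u=Bt$, $u'=2u/\eta$ and

$$b_0=\frac{m^{(u)}}{\|m^{(u)}\|^2}-\frac{m^{(u')}}{\|m^{(u')}\|^2}.$$

Then $\langle m,b_0\rangle=0$. By (2.2), $Fb_0=R(\Sigma)Fm$. Here $R(x)/q$ is a weighted average of $(\nu_k-x)^{-1}$ over $\nu_k\in(\eta u,u]$, minus such an average over $\nu_k\in(2u,u']$. Thus $R(0)\ge q/(2u)$, and $R(x)=R(0)\{1+O(1/B)\}$ on $[0,\Lambda t]$.

Set $b=b_0/R(0)$ and $\widehat b=\widehat\Pi b$. Then $\|Fb-Fm\|\lesssim\xi/B$, with a constant independent of $B$. For fixed $B$, (C.8) and Lemma C.1(iii) give

$$\|b\|\lesssim\xi,\qquad\|\widehat b-b\|\lesssim\delta\xi,\qquad\|\widehat b-b\|_\Sigma\lesssim\delta\sqrt t\,\xi,\qquad\|\widehat b\|_\Sigma+\|\widehat Q\widehat b\|_\Sigma\lesssim\sqrt t\,\xi.$$

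*Step 2: its correlation with the omitted prognostic effect.* Let $J=\langle\widehat Q\widehat b,\beta_1\rangle_{\widehat\Sigma}$. We have $\|\widehat\Sigma\widehat Q\|\lesssim t$ and $\delta=o(\|F\beta_1\|)$. So Step 1 and (C.8) give

$$J=\langle Fm,\widehat\Sigma\widehat QF\beta_1\rangle+\{O(1/B)+o(1)\}\Xi.$$

Let $v=Fm$ if $\rho\ge0$, and $v=F\beta_1$ otherwise. The other of these two vectors is $t^{|\rho|}\chi(\Sigma/t)v$, where $\chi(x)=\min(x,\Lambda)^{|\rho|}$. In both cases $t^{1+|\rho|}\|v\|^2\asymp\Xi$.

For any fixed continuous function $\zeta$ on $[0,\infty]$, we have $\|\zeta(\widehat\Sigma/t)-\zeta(\Sigma/t)\|=o(1)$. This follows from Lemma C.1(ii) by approximating $\zeta$ uniformly with polynomials in $1/(1+x)$. Moreover,

$$(\widehat\Sigma/t)\,\widehat Q\,\chi(\widehat\Sigma/t)\succeq\chi_0(\widehat\Sigma/t),\qquad\chi_0(x)=x^{1+|\rho|}\max(1-\Lambda x,0).$$

Using the approximation first for $\chi$ and then for $\chi_0$, we get

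$$\langle Fm,\widehat\Sigma\widehat QF\beta_1\rangle\ge t^{1+|\rho|}\big\{\langle v,\chi_0(\Sigma/t)v\rangle-o(\|v\|^2)\big\}\gtrsim\Xi.$$

The last step holds because the two-sided power laws put a fixed fraction of $\|v\|^2$ in a band $\eta't<\lambda_j\le t/(2\Lambda)$, for a small fixed $\eta'>0$. Fixing $B$ large now gives $J\gtrsim\Xi$.

*Step 3: the normal equation.* The function

$$g=A\langle\widehat b,Z-m\rangle-p\langle(I-\widehat Q)\widehat b,Z-m\rangle$$

lies in $\mathcal M$, and $\|g\|_{(t)}\lesssim\sqrt t\,\xi$. Since $\mathbb P_ng(f_0-\bar f)=0$, Lemmas C.1(i) and C.3 give $|Pg(f_0-\bar f)|\lesssim\delta t\xi=o(\Xi)$. With $y=q\widehat b+p\widehat Q\widehat b$, direct calculation shows that

$$p^{-1}Pg(f_0-\bar f)=\langle y,\beta_2-\bar\beta_2\rangle_\Sigma+\langle\widehat Q\widehat b,\beta_1-\bar\beta_1\rangle_\Sigma.$$

Replacing $\Sigma$ by $\widehat\Sigma$ in the last term costs $O(\delta t\xi)$. It turns that term into $J$, because $\widehat Q\bar\beta_1=0$. Hence

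$$\langle y,\bar\beta_2\rangle_\Sigma=\langle y,\beta_2\rangle_\Sigma+J+o(\Xi). \tag{C.9}$$

*Step 4: conclusion.* Since $\langle m,b\rangle=0$ and $\gamma<2+\theta$, Lemma B.2 gives

$$|\langle b,\beta_2\rangle_\Sigma|=|\langle\Gamma b,E_{u'}\beta_2\rangle|\lesssim t\,\xi\,t^{(1+\theta)/2}=o(\Xi).$$

By Lemma C.1(ii) and (C.8),

$$|\langle\widehat Q\widehat b,\beta_2\rangle_\Sigma|\lesssim t\xi\|\widehat Q\beta_2\|+\delta\sqrt t\,\xi\lesssim o(\Xi)+\delta\sqrt t\,\xi.$$

Together with Step 1, these give $|\langle y,\beta_2\rangle_\Sigma|\le o(\Xi)+C\delta\sqrt t\,\xi$.

The multiple $x\tau$ nearest to $\bar\tau$ has $x=O(1)$. So (C.9) yields $\langle y,\bar\beta_2-x\beta_2\rangle_\Sigma\ge c\,\Xi-C\delta\sqrt t\,\xi$. Since $\|y\|_\Sigma\lesssim\sqrt t\,\xi$, we obtain

$$\operatorname{dist}(\bar\tau,\mathbb R\tau)+\delta\gtrsim t^{\gamma/2}.$$

By (C.5), $\mathcal R\gtrsim t^\gamma\ge k^{-a\gamma}\asymp r_n(\gamma)$. ∎
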